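\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}

\title{A Short Proof for Model-Free Constrained RL\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Ghosh, Zhou and Shroff that a primal-dual, soft-max version of LSVI-UCB has $\tilde O(\sqrt{d^3H^3T})$ regret and constraint violation in linear constrained Markov decision processes. Here $d$ is the feature dimension, $H$ the horizon and $T$ the number of steps. We prove these bounds, with explicit constants, from three lemmas and a telescoping sum. The only concentration result quoted is Hoeffding's lemma. Strong duality, occupancy measures, the self-normalized inequality and the Azuma--Hoeffding step are not needed. The statement requires one correction: the $Q$-functions at step $h$ are truncated at $H-h+1$, where the published algorithm has $H$. We show by a three-state example that the theorem is false with the published level.
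\end{abstract}

\section{Introduction}

An agent in a constrained Markov decision process (CMDP) must collect reward while keeping its expected utility above a threshold. When the model is unknown, it is judged by its regret and by its cumulative constraint violation. Ghosh, Zhou and Shroff \cite{gzs} gave the first model-free, simulator-free algorithm with $\tilde O(\sqrt T)$ bounds on both that do not depend on the number of states.

The algorithm is short, but its analysis runs through nineteen lemmas. On the statistical side, it computes covering numbers for $Q$-functions and then for value functions, applies the self-normalized inequality of \cite{aps}, and combines a martingale decomposition of the trajectories with the elliptical potential lemma. On the optimization side, it bounds a weighted sum of regret and violation. It then separates the two by averaging occupancy measures and invoking strong duality \cite{paternain} and a perturbation lemma \cite{ding}. This leads to the following question:
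\begin{center}
\emph{Can the same bounds be read directly from the updates of the algorithm?}
\end{center}

\noindent\textbf{Contribution.} We show that they can.
\begin{itemize}[leftmargin=*]
\item We bound the violation without duality. The dual variable accumulates the estimated utility shortfalls, except in episodes where it is cut off at its upper limit. In those episodes, optimism against the Slater policy shows that the shortfall is negligible.

\item We reduce the probabilistic work to two scalar exponential moments. The first controls the regression, whose error vector is treated as $d$ more coordinates of a single parameter grid. The second, built from the inverse determinant of the Gram matrix, bounds the expected bonuses directly.

\item We repair the statement. With truncation at $H$, optimism fails and the algorithm can incur linear loss (Proposition~\ref{prop:false}). With truncation at $H-h+1$, the bounds of \cite{gzs} hold for every number of episodes, with constants independent of the Slater margin (Theorem~\ref{thm:main}).
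\end{itemize}

\subsection{Related Work}

The algorithm is from \cite{gzs}, as is the insight that a soft-max policy can be both nearly greedy and smooth enough to discretize. It builds on LSVI-UCB \cite{jin}, where concentration is made uniform over a class of value functions with $O(d^2)$ parameters. We keep both ideas, so a union bound over a grid remains in our proof. Lemma numbers in \cite{gzs} refer to its arXiv version.

Later work on linear CMDPs obtains stronger notions of safety with other algorithms, which search for the dual variable in every episode \cite{gzs24,kitamura,zhou}. The analysis closest to ours is that of Z.~Zhou \cite{zhou}. It truncates at $H-h+1$, proves a two-sided bound on the Bellman error, and telescopes this bound along two policies. Our Step~3 is the same argument, and the identity behind it goes back to \cite{cai,shani}. That paper also uses optimism to bound the shortfall when the dual variable reaches a limit, which there grows with time. Table~\ref{tab:tools} compares the tools used. Step-dependent truncation is common \cite{kitamura,yu,zhou}, but we know of no earlier proof that truncation at $H$ fails.

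Comparing with a Slater point to control a dual iterate is classical \cite{nedic}. It underlies the drift analyses of CMDPs in \cite{liu,yu}, where the dual variable has no upper limit; see \cite{zhouji} for a comparison with the duality method of \cite{efroni,ding}. Remark~3 of \cite{gzs} regards the upper limit as an obstacle to a drift analysis, and Lemma~\ref{lem:dual} removes that obstacle. The treatment of least squares by a scalar supermartingale and a discretization comes from general function approximation \cite{russo,osband,wang}, and is used for CMDPs in \cite{tran}. Lemma~\ref{lem:bonus} is a version of the elliptical potential argument \cite{aps} for conditional expectations.

\begin{table}[t]
\centering\small
\caption{Tools used in three analyses. The work \cite{zhou} treats a harder problem, with per-episode shortfalls and weaker assumptions, and has a larger power of $d$ in its bounds.}
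\label{tab:tools}
\begin{tabular}{lccc}
\toprule
 & \cite{gzs} & \cite{zhou} & This paper\\
\midrule
Dual variable chosen by & gradient step & bisection & gradient step\\
Strong duality and occupancy measures & yes & no & no\\
Self-normalized inequality & yes & yes & no\\
Separate martingale bound for trajectories & yes & yes & no\\
Union bound over a discretization & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

The setting is that of \cite{gzs}. The state space $\cS$ is measurable, and the action set $\cA$ is finite with $|\cA|\ge2$. There are $K$ episodes of $H$ steps, all starting at $x_1$, and $T=KH$. Step $h$ has an unknown transition kernel $\bP_h$, reward $r_h:\cS\times\cA\to[0,1]$ and utility $g_h:\cS\times\cA\to[0,1]$. In episode $k$ the agent follows a Markov policy $\pi_k=(\pi_{h,k})_h$, visits pairs $(x_h^k,a_h^k)$, and sees the reward and utility at those pairs only.

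The letter $j$ stands for either $r$ or $g$. We write $\bP_hf(x,a)=\int f\,d\bP_h(\cdot|x,a)$ and
\[
V_j^\pi=\bE_\pi\sum_{h=1}^H j_h(x_h,a_h).
\]
Here $\bE_\pi$ averages over a fresh trajectory of $\pi$ from $x_1$, with any estimates held fixed.

\medskip\noindent\textbf{Performance Metric.}
Given $b\in(0,H]$, let $\pi^*$ maximize $V_r^\pi$ subject to $V_g^\pi\ge b$. Define
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_r^{\pi^*}-V_r^{\pi_k}\big),\qquad
\mathrm{Violation}(K)=\Big[\sum_{k=1}^K\big(b-V_g^{\pi_k}\big)\Big]_+ .
\]

\noindent\textbf{Linear Function Approximation.}
The agent knows a feature map $\phi:\cS\times\cA\to\R^d$.

\begin{assum}\label{as:linear}
For every $h$ there are vectors $\theta_{r,h},\theta_{g,h}\in\R^d$ and a vector $\mu_h$ of $d$ signed measures such that $j_h=\langle\phi,\theta_{j,h}\rangle$ and $\bP_h(\cdot|x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle$. Moreover $\|\phi\|\le1$, $\|\theta_{j,h}\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d$ whenever $|f|\le1$.
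\end{assum}

In \cite{gzs} the last condition is written $\|\mu_h(\cS)\|\le\sqrt d$ and is applied in the form above (Lemmas~5 and~9 there). We state it explicitly, as in \cite{kitamura}.

\medskip\noindent\textbf{Slater's Condition.}
The agent knows the margin $\gamma$ below, but not the policy $\bar\pi$.

\begin{assum}\label{as:slater}
Some policy $\bar\pi$ satisfies $V_g^{\bar\pi}\ge b+\gamma$, where $\gamma>0$.
\end{assum}

Put $\xi=2H/\gamma$. Since $\gamma\le H$, we have $\xi\ge2$.

\section{Our Approach}

Fix $p\in(0,1)$ and let $\iota=\log(4dT\log|\cA|/p)$. Write $\phi_h^k=\phi(x_h^k,a_h^k)$ and $\|v\|_M^2=v^\top Mv$. Algorithm~\ref{alg} is the algorithm of \cite{gzs} with its prescribed parameters, except for the truncation level in line~\ref{line:Q}. The unspecified absolute constant in $\beta$ is taken to be $5$.

\begin{algorithm}[h]
\caption{Primal-dual LSVI-UCB \cite{gzs}, with corrected truncation}
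\label{alg}
\begin{algorithmic}[1]
\STATE Set $Y_1=0$, \ $\alpha=\dfrac{K\log|\cA|}{2(1+\xi+H)}$, \ $\eta=\dfrac{\xi}{H\sqrt K}$, \ $\beta=5dH\sqrt\iota$, \ $V^k_{j,H+1}=0$.
\FOR{$k=1,\dots,K$}
\FOR{$h=H,\dots,1$}
\STATE $\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$
\STATE $w_{j,h}^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\,[\,j_h(x_h^\tau,a_h^\tau)+V_{j,h+1}^k(x_{h+1}^\tau)\,]$ for $j=r,g$
\STATE $Q_{j,h}^k=\min\{\langle w_{j,h}^k,\phi\rangle+\beta\|\phi\|_{(\Lambda_h^k)^{-1}},\ H-h+1\}$ for $j=r,g$ \label{line:Q}
\STATE $\pi_{h,k}(a|x)\propto\exp\big(\alpha[Q_{r,h}^k(x,a)+Y_kQ_{g,h}^k(x,a)]\big)$
\STATE $V_{j,h}^k(x)=\sum_a\pi_{h,k}(a|x)Q_{j,h}^k(x,a)$ for $j=r,g$
\ENDFOR
\STATE Follow $\pi_k$ for one episode.
\STATE $Y_{k+1}=$ projection of $Y_k+\eta\,(b-V_{g,1}^k(x_1))$ onto $[0,\xi]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Value Estimation.}
We abbreviate $V_j^k=V_{j,1}^k(x_1)$. The regression enters the rest of the proof only through the Bellman errors
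\[
\delta_{j,h}^k=Q_{j,h}^k-j_h-\bP_hV_{j,h+1}^k .
\]

\noindent\textbf{Truncation.}
With the level $H-h+1$, the backup $j_h+\bP_hV_{j,h+1}^k$ never exceeds the truncation level. Truncation therefore cannot make a nonnegative Bellman error negative. With the level $H$ it can.

\section{Analysis}

\subsection{Main Results}

Let $\Gamma=\sqrt{d^3H^3T\iota^2}=d^{3/2}H^2\sqrt K\,\iota$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:linear} and~\ref{as:slater}, with probability at least $1-p$, Algorithm~\ref{alg} satisfies
\[
\mathrm{Regret}(K)\le21\,\Gamma+\xi\sqrt{HT},\qquad \mathrm{Violation}(K)\le22\,\Gamma .
\]
\end{theorem}

Since $22\le11\cdot2(1+\xi)/\xi$, this gives both bounds of \cite[Theorem~1]{gzs}, with $C_1=5$, $C=21$ and $C'=11$. The next result shows that no proof could cover the algorithm exactly as printed. It plays no part in the proof of Theorem~\ref{thm:main}.

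\begin{prop}\label{prop:false}
There is a CMDP with $H=2$ and $d=5$, satisfying Assumptions~\ref{as:linear} and~\ref{as:slater}, with the following property. Fix any $p\in(0,1)$ and $C_1>0$. Run Algorithm~\ref{alg} with $\beta=C_1dH\sqrt\iota$ and with $H$ in place of $H-h+1$. Then, with probability tending to one as $K\to\infty$,
\[
\mathrm{Regret}(K)+10\,\mathrm{Violation}(K)\ge K/25 .
\]
\end{prop}

\subsection{Outline of the Proof}

Regret and violation are always at most $HK$. If $K<\beta^2$, then $HK\le H\beta\sqrt K\le5\Gamma$, because $\iota\ge\log(4\log2)>1$. The theorem holds in this case, so \emph{the three lemmas below assume $K\ge\beta^2$}. In particular $K\ge25$.

\medskip\noindent\textbf{Step 1: From optimism to the estimated regret and violation.}
This step is deterministic. One inequality is used twice, with $\pi^*$ for the regret and with $\bar\pi$ for the violation.

\begin{lem}[Dual update]\label{lem:dual}
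Let $\varepsilon\ge0$. Suppose that for every $k$ we have $V_r^k,V_g^k\in[0,H]$ and
\begin{equation}\label{eq:opt}
V_r^\pi+Y_kV_g^\pi\le V_r^k+Y_kV_g^k+\varepsilon\qquad\text{for all policies }\pi .
\end{equation}
Then
\[
\sum_k(V_r^{\pi^*}-V_r^k)\le\tfrac12\xi H\sqrt K+K\varepsilon,\qquad
\sum_k(b-V_g^k)\le H\sqrt K+2K\varepsilon/\xi .
\]
\end{lem}

\noindent\textbf{Step 2: Bounding the Bellman errors and the bonuses.}
Each of the next two lemmas comes from one exponential moment and Markov's inequality.

\begin{lem}[Bellman errors]\label{lem:bellman}
With probability at least $1-p/2$, for all $j,h,k$ and everywhere on $\cS\times\cA$,
\[
Q_{j,h}^k\ge0\qquad\text{and}\qquad 0\le\delta_{j,h}^k\le2\beta\|\phi\|_{(\Lambda_h^k)^{-1}} .
\]
\end{lem}

\begin{lem}[Expected bonuses]\label{lem:bonus}
With probability at least $1-p/2$,
\[
\sum_{k,h}\bE_{\pi_k}\|\phi(x_h,a_h)\|_{(\Lambda_h^k)^{-1}}\le2H\sqrt{dK\iota}.
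\]
\end{lem}

\noindent\textbf{Why is no self-normalized inequality needed?}
That inequality controls the noise in all $d$ directions at once. Here we must already take a union bound over the $O(d^2)$ parameters of the next value function. Adding the direction to those parameters costs only a constant factor.

\medskip\noindent\textbf{Step 3: Combining the pieces.}
For every policy $\pi$,
\begin{equation}\label{eq:tel}
V_j^k-V_j^\pi=\sum_{h=1}^H\bE_\pi\Big[\big(V_{j,h}^k(x_h)-Q_{j,h}^k(x_h,a_h)\big)+\delta_{j,h}^k(x_h,a_h)\Big].
\end{equation}
Indeed, the $h$-th term equals $\bE_\pi[V_{j,h}^k(x_h)-V_{j,h+1}^k(x_{h+1})-j_h(x_h,a_h)]$, and the sum telescopes. The lower bound on $\delta$ turns \eqref{eq:tel} into \eqref{eq:opt}. The upper bound, with $\pi=\pi_k$, lets us replace the estimates in Lemma~\ref{lem:dual} by true values.

\begin{remark}[Zero violation]
The tightening argument of \cite{gzs} also needs no occupancy measures. Suppose $\zeta=22\Gamma/K\le\gamma/2$. Run the algorithm with $(b+\zeta,\gamma/2)$ in place of $(b,\gamma)$, so that $\xi=4H/\gamma$. With probability at least $1-p$, Theorem~\ref{thm:main} gives $\sum_k(b+\zeta-V_g^{\pi_k})\le K\zeta$, so the violation for the threshold $b$ is zero. The original $\pi^*$ misses the new threshold by at most $\zeta$, which adds at most $\xi\zeta$ to the right side of \eqref{eq:star} below. On the same event, the regret against it is thus at most $(21+22\xi)\Gamma+\xi\sqrt{HT}$.
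\end{remark}

\section{Conclusion and Future Work}

Once the truncation level is corrected, the bounds of \cite{gzs} follow from a two-sided bound on the Bellman error, a determinant identity and the dual recursion itself. The matrix in the bonus accounts for $d^2$ of the grid coordinates, and this is why our $\beta$ has order $d$ rather than $\sqrt d$. We do not know whether this algorithm admits a smaller bonus.

\appendix
\bigskip
\noindent\textbf{Organization of Appendix.}
Appendices~\ref{app:dual}--\ref{app:bonus} prove the three lemmas, which are independent of one another. Appendix~\ref{app:main} deduces Theorem~\ref{thm:main}. Appendix~\ref{app:false} proves Proposition~\ref{prop:false}.

\medskip\noindent\textbf{Notation.}
Let $N=e^\iota=4dT\log|\cA|/p$. From $K\ge\beta^2\ge25$ and the choice of $\alpha$,
\begin{equation}\label{eq:N}
N\ge2dT/p\ge50dH,\qquad N\ge2K\ge\beta,\qquad N\ge\alpha(1+\xi),\qquad\iota\ge2 .
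\end{equation}
We use Hoeffding's lemma: if $\nu$ has mean zero and takes values in an interval of length $H$, then $\bE e^{t\nu}\le e^{t^2H^2/8}$ for all real $t$.

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

Let $c_k=b-V_g^k$, so that $|c_k|\le H$.

\medskip\noindent\emph{Regret.}
Since $V_g^{\pi^*}\ge b$, inequality \eqref{eq:opt} gives
\begin{equation}\label{eq:star}
V_r^{\pi^*}-V_r^k\le\varepsilon-Y_kc_k .
\end{equation}
Projection onto $[0,\xi]$ does not increase absolute values, so $Y_{k+1}^2\le Y_k^2+2\eta Y_kc_k+\eta^2H^2$. Summing from $Y_1=0$ gives $-\sum_kY_kc_k\le\eta H^2K/2=\frac12\xi H\sqrt K$. This proves the first bound.

\medskip\noindent\emph{Violation.}
We claim that for every $k$,
\begin{equation}\label{eq:drift}
c_k\le(Y_{k+1}-Y_k)/\eta+2\varepsilon/\xi .
\end{equation}
If $Y_k+\eta c_k\le\xi$, then $Y_{k+1}\ge Y_k+\eta c_k$ and the claim holds. Otherwise $Y_{k+1}=\xi\ge Y_k$, and $Y_k\ge\xi-\eta H\ge\xi/2=H/\gamma$. Then \eqref{eq:opt} with $\pi=\bar\pi$ gives
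\[
Y_kc_k\le H-\gamma Y_k+\varepsilon\le\varepsilon ,
\]
so $c_k\le2\varepsilon/\xi$ and the claim holds again. Summing \eqref{eq:drift} and using $Y_{K+1}/\eta\le\xi/\eta=H\sqrt K$ proves the second bound. \qed

\section{Proof of Lemma~\ref{lem:bellman}}\label{app:bellman}

Fix $j,h,k$. Let $Z$ be the cube of all $z=(u,w_r,w_g,B,y)\in(\R^d)^3\times\R^{d\times d}\times\R$ with coordinates in $[-N,N]$. Its dimension is at most $5d^2$. For $z\in Z$ and $i=r,g$, let $q_i$ be the function $\langle w_i,\phi\rangle+\|B\phi\|$ clipped to $[0,H-h]$. Put
\[
\ell=\alpha q_r+yq_g,\qquad
v(x)=\sum_a\sigma(a|x)\,q_j(x,a),\quad\text{where }\sigma(a|x)\propto e^{\ell(x,a)} .
\]
Finally, define
\[
s_\tau=\langle u,\phi_h^\tau\rangle,\qquad
\nu_\tau=v(x_{h+1}^\tau)-\bP_hv(x_h^\tau,a_h^\tau),\qquad
F(z)=\sum_{\tau<k}(2s_\tau\nu_\tau-s_\tau^2).
\]
We bound $F$ on a grid, extend the bound to $Z$, and evaluate it at a point chosen by the algorithm.

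\medskip\noindent\emph{On a grid.}
Fix $z$ and condition on the history up to $(x_h^\tau,a_h^\tau)$. Then $s_\tau$ is known, and $\nu_\tau$ has mean zero and lies in an interval of length $H$. By Hoeffding's lemma with $t=4s_\tau/H^2$, the conditional mean of $\exp(2(2s_\tau\nu_\tau-s_\tau^2)/H^2)$ is at most $1$. Hence $\bE e^{2F(z)/H^2}\le1$, and
\[
\Pr\big(F(z)>24d^2H^2\iota\big)\le N^{-48d^2}.
\]
At most $(2N^8+1)^{5d^2}\le N^{45d^2}$ points of $Z$ have all coordinates in $N^{-7}\mathbb Z$. So $F\le24d^2H^2\iota$ at all these points, for all $2T$ triples $(j,h,k)$, except with probability $2T/N^3\le p/2$. We work on this event from now on.

\medskip\noindent\emph{On the cube.}
At a fixed state, the partial derivatives of $v$ with respect to $q_j(a)$ and $\ell(a)$ are $\sigma(a)$ and $\sigma(a)(q_j(a)-v)$. Writing $\Delta$ for the largest change in a quantity, we get $\Delta v\le\Delta q_j+H\Delta\ell$. If each coordinate of $z$ moves by at most $\rho$ within $Z$, then \eqref{eq:N} gives, in turn,
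\[
\Delta s_\tau,\ \Delta q_i\le2d\rho\le N\rho,\qquad
\Delta\ell\le3N^2\rho,\qquad
\Delta v\le N^3\rho,\qquad
\Delta\nu_\tau\le2N^3\rho .
\]
Since $|s_\tau|\le N^2$ and $|\nu_\tau|\le N$, it follows that $\Delta F\le5KN^5\rho\le N^7\rho$. Every point of $Z$ is within $\rho=N^{-7}$ of the grid, so
\begin{equation}\label{eq:F}
F(z)\le24d^2H^2\iota+1\qquad\text{for all }z\in Z .
\end{equation}

\noindent\emph{At the algorithm's parameters.}
Fix $k$ and drop it from the notation. We prove the lemma, together with $\|w_{j,h}\|\le T$, for both $j$ by backward induction on $h$. To start, set $w_{j,H+1}=0$ and $\Lambda_{H+1}=I$, so that line~\ref{line:Q} gives $Q_{j,H+1}=0$.

At step $h$ we know that $0\le Q_{j,h+1}\le H-h$ for both $j$. The regression targets therefore lie in $[0,H]$, and $\Lambda_h\succeq I$ gives $\|w_{j,h}\|\le T$. By Assumption~\ref{as:linear},
\[
j_h+\bP_hV_{j,h+1}=\langle w^\circ,\phi\rangle,\qquad\text{where }
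w^\circ=\theta_{j,h}+\int V_{j,h+1}\,d\mu_h\ \text{ and }\ \|w^\circ\|\le H\sqrt d .
\]
Take
\[
u=w_{j,h}-w^\circ,\qquad z=\big(u,\ w_{r,h+1},\ w_{g,h+1},\ \beta\Lambda_{h+1}^{-1/2},\ \alpha Y\big).
\]
By \eqref{eq:N}, $z\in Z$. Since $Q_{i,h+1}\ge0$, we have $q_i=Q_{i,h+1}$ for $i=r,g$, and so $v=V_{j,h+1}$. The definition of $w_{j,h}$ now reads $\Lambda_hu=\sum_{\tau<k}\phi_h^\tau\nu_\tau-w^\circ$. This equation and the definition of $\Lambda_h$ give two expressions for the same number:
\[
\|u\|_{\Lambda_h}^2=\sum_{\tau<k}s_\tau\nu_\tau-\langle u,w^\circ\rangle,\qquad
\|u\|_{\Lambda_h}^2=\sum_{\tau<k}s_\tau^2+\|u\|^2 .
\]
Subtract the second from twice the first, and use \eqref{eq:F} and $\iota\ge2$:
\[
\|u\|_{\Lambda_h}^2=F(z)+\|w^\circ\|^2-\|u+w^\circ\|^2\le24d^2H^2\iota+1+dH^2\le\beta^2 .
\]
By Cauchy--Schwarz, $|\langle u,\phi\rangle|\le\beta\|\phi\|_{\Lambda_h^{-1}}$. That is,
\[
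\langle w^\circ,\phi\rangle\ \le\ \langle w_{j,h},\phi\rangle+\beta\|\phi\|_{\Lambda_h^{-1}}\ \le\ \langle w^\circ,\phi\rangle+2\beta\|\phi\|_{\Lambda_h^{-1}} .
\]
The left side lies in $[0,H-h+1]$. Both inequalities therefore survive when the middle term is truncated at $H-h+1$. This gives the bounds on $\delta_{j,h}$ and $Q_{j,h}\ge0$, and completes the induction. \qed

\section{Proof of Lemma~\ref{lem:bonus}}\label{app:bonus}

Fix $h$. Let $X_k=\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\in[0,1]$, and let $m_k=\bE_kX_k$, where $\bE_k$ conditions on the first $k-1$ episodes. A rank-one update gives $\det\Lambda_h^{k+1}=(1+X_k)\det\Lambda_h^k$, so
\[
\prod_k(1+X_k)=\det\Lambda_h^{K+1}\le(K+1)^d\le N^d .
\]
Since $1/(1+x)\le1-x/2$ on $[0,1]$, we have $\bE_k[1/(1+X_k)]\le e^{-m_k/2}$. Therefore
\[
\bE\exp\Big(\frac12\sum_km_k\Big)\le N^d\;\bE\prod_k\frac{e^{m_k/2}}{1+X_k}\le N^d .
\]
By Markov's inequality, $\sum_km_k\le4d\iota$ for every $h$, except with probability $HN^{-d}\le p/2$. The first $k-1$ episodes determine $\pi_k$ and $\Lambda_h^k$, so the $(k,h)$ term in the lemma is $\bE_k\sqrt{X_k}\le\sqrt{m_k}$. Finally, $\sum_k\sqrt{m_k}\le\sqrt{4dK\iota}$ by Cauchy--Schwarz, and we sum over $h$. \qed

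\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

With probability at least $1-p$, the conclusions of Lemmas~\ref{lem:bellman} and~\ref{lem:bonus} both hold. In particular $V_j^k\in[0,H]$.

Take $\pi=\pi_k$ in \eqref{eq:tel}. The terms $V_{j,h}^k-Q_{j,h}^k$ then have mean zero, so for $j=r,g$,
\begin{equation}\label{eq:pred}
\sum_k(V_j^k-V_j^{\pi_k})\le2\beta\cdot2H\sqrt{dK\iota}=20\,\Gamma .
\end{equation}

Next write $Q=Q_{r,h}^k+Y_kQ_{g,h}^k$ and $V=V_{r,h}^k+Y_kV_{g,h}^k$. The difference $\log\pi_{h,k}(a|x)-\alpha Q(x,a)$ does not depend on $a$, and entropy is at most $\log|\cA|$. Hence
\[
\alpha\big(Q(x,a)-V(x)\big)=\log\pi_{h,k}(a|x)-\sum_{a'}\pi_{h,k}(a'|x)\log\pi_{h,k}(a'|x)\le\log|\cA| .
\]
Add \eqref{eq:tel} for $r$ to $Y_k$ times \eqref{eq:tel} for $g$, and use $\delta_{j,h}^k\ge0$. This yields \eqref{eq:opt} with $\varepsilon=H\log|\cA|/\alpha$, for which
\[
K\varepsilon=2H(1+\xi+H)\le4H^2+2H\xi .
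\]
Now combine Lemma~\ref{lem:dual} with \eqref{eq:pred}. Using $\sqrt K\ge5$, $\xi\ge2$ and $\Gamma\ge\max\{10H^2,H\sqrt K\}$, we obtain
\begin{align*}
\mathrm{Regret}(K)&\le20\,\Gamma+\tfrac12\xi H\sqrt K+4H^2+2H\xi\le21\,\Gamma+\xi\sqrt{HT},\\
\mathrm{Violation}(K)&\le20\,\Gamma+H\sqrt K+4H^2+4H\le22\,\Gamma .
\end{align*}
This proves the theorem. \qed

\section{Why Does Truncation at $H$ Fail?}\label{app:false}

The proof of \cite[Lemma~10]{gzs} passes from bounds of the form $Q^\pi\le U+D$ and $Q^\pi\le H$ to $Q^\pi\le\min\{U,H\}+D$. Here $D=\bP_h(V_{j,h+1}^\pi-V_{j,h+1}^k)$ in the notation of that paper. The inference is invalid when $D<0$. Concretely, a poor action can be preferred at step $h+1$ because its utility is overestimated. Truncation at step $h$ then removes the excess utility, while the low reward remains. The state looks unattractive, so it is no longer visited and the error is never corrected.

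\begin{proof}[Proof of Proposition~\ref{prop:false}]
\emph{The instance.}
Let $H=2$, $\cS=\{x_1,x_L,x_R\}$ and $\cA=\{1,2,3\}$. The features are the standard basis vectors of $\R^5$, and the transitions are deterministic:
\begin{center}
\begin{tabular}{lcccc}
\toprule
Pair & Feature & $r$ & $g$ & Next state\\
\midrule
$(x_1,1)$ & $e_1$ & $1$ & $0.9$ & $x_L$\\
$(x_1,2)$ & $e_2$ & $0$ & $1$ & $x_L$\\
$(x_1,3)$ & $e_3$ & $0.1$ & $1$ & $x_R$\\
$(x_R,1)$ & $e_4$ & $0$ & $1$ & $x_L$\\
all other pairs & $e_5$ & $1$ & $1$ & $x_L$\\
\bottomrule
\end{tabular}
\end{center}
We name pairs by their features. Take $b=1.95$ and $\gamma=0.05$. Both assumptions hold, and $\xi=80$.

The equal mixture of the paths $(e_1,e_5)$ and $(e_3,e_5)$ is feasible and has reward $1.55$. Every policy satisfies $V_r^\pi+10V_g^\pi\le21+0.1\,\pi_1(3|x_1)$. Hence
\[
\mathrm{Regret}(K)+10\,\mathrm{Violation}(K)\ge0.05K-0.1\sum_k\pi_{1,k}(3|x_1).
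\]
The mean of the last sum is the expected number of plays of $e_3$. We show that this is $o(K)$. Markov's inequality then makes the sum at most $K/10$ with probability $1-o(1)$, which proves the proposition.

\medskip\noindent\emph{The estimates.}
We have $\beta^2=\Theta(\log K)$, $\alpha=\Theta(K)$ and $\eta=\Theta(K^{-1/2})$. All $o(1)$ terms below are uniform over episodes and histories. Let $n_i$ count the plays of $e_i$ before the current episode, and let $\kappa_i=\beta/\sqrt{n_i+1}$.

Within an episode, all regression targets for $e_i$ and $j$ equal one number $t_{j,i}\in[0,3]$. It is the immediate reward or utility plus the estimated next value. The estimate is therefore
\[
Q_j(e_i)=\min\Big\{\frac{n_i}{n_i+1}t_{j,i}+\kappa_i,\,2\Big\}=\min\{t_{j,i}+\kappa_i,\,2\}+o(1).
\]
Indeed, both minima equal $2$ if $\kappa_i\ge2$, and otherwise $1/(n_i+1)<4/\beta^2$.

Call $Q_r+Y_kQ_g$ the \emph{score}. Call a pair \emph{near-greedy} if its score is within $K^{-1/2}$ of the best score at its state. Any other pair is chosen with probability at most $e^{-\alpha/\sqrt K}$. Thus, with probability $1-o(1)$, only near-greedy pairs are ever played. Assume this, and let $K$ be large.

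\medskip\noindent\emph{Exploration stops.}
Put $L=\beta^2/0.16$. Each $e_i$ is played at most $L$ times while $\kappa_i>0.4$. We show by induction on $k$ that $e_4$ is played only when $\kappa_4>0.4$. If this holds before episode $k$, then $n_4\le L$ and so $\kappa_4\ge0.4-o(1)$. There are three cases.

\begin{enumerate}[leftmargin=*]
\item $k\le K^{1/4}$. Then $Y_k\le2\eta k=o(1)$. The score of $e_4$ is at most $\kappa_4+o(1)$, and that of $e_5$ is at least $1-o(1)$. So $e_4$ is played only if $\kappa_4\ge1-o(1)$.

\item $k>K^{1/4}$ and $\kappa_3>0.4$. Since $n_4\le n_3$, we have $\kappa_4>0.4$.

\item $k>K^{1/4}$ and $\kappa_3\le0.4$. Now $n_5\ge k-1-L$, so $\kappa_5=o(1)$. Up to $o(1)$, the estimates $(Q_r,Q_g)$ equal $(1,1)$ for $e_5$, and are at least $(2,1.9)$ for $e_1$ and at least $(1,2)$ for $e_2$.

Suppose first that $e_5$ is near-greedy at $x_R$. Comparison with $e_4$ gives
\[
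\min\{\kappa_4,2\}+Y_k\min\{\kappa_4,1\}\le1+o(1).
\]
Hence $V_{r,2}^k(x_R)\le1+o(1)$ and $Y_k\le1.5+o(1)$. The estimates for $e_3$ are then at most $(1.5+o(1),2)$. Its score trails that of $e_1$ by at least $0.35-o(1)$, so it is not played.

Suppose next that $e_5$ is not near-greedy at $x_R$. The policy at $x_R$ then gives $e_4$ probability $1-o(1)$, so $V_{r,2}^k(x_R)\le\kappa_4+o(1)$. If $\kappa_4\le0.4$, the estimates for $e_3$ are at most $(0.9+o(1),2)$. Its score trails that of $e_2$ by at least $0.1-o(1)$, so again it is not played.

In this case, therefore, $e_3$ is played only when $\kappa_4>0.4$, and it is then followed by $e_4$.
\end{enumerate}

Since $e_4$ can only follow $e_3$, the induction is complete. The three cases account for at most $K^{1/4}$, $L$ and $L$ plays of $e_3$, respectively. The expected number of plays is thus at most $K^{1/4}+2L+o(K)=o(K)$.
\end{proof}

\end{document}
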